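# Sorted Rotation: The Optimal Rate of Dynamic Communication Graphs on Separable Imbalanced Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work concerns the dynamic communication graphs of Adjacent Leader Decentralized SGD (AL-DSGD), in which $m$ workers change places in a fixed topology between rounds. We ask how fast such a schedule can average when the leader terms are switched off. Random relabelling of a symmetric doubly stochastic matrix $W$ multiplies the expected squared disagreement by about $\tau=\|W\|_F^2/m$ per round. We show that imbalanced topologies can do better. Let

$$\Gamma=\max_{0\le p\le1}\ \inf_{y>0}\ \frac{M_p((W\circ W)y)}{M_p(y)},$$

where $M_p$ is the power mean and $\circ$ is the entrywise product. No schedule of $n$ rounds has a contraction factor below $\Gamma^n-1/m$. For large bounded-degree networks with small separators and fixed worker types, we construct schedules whose rate is arbitrarily close to $\Gamma$. Without fixed types, a truncated form of the formula is exact. On disjoint stars with $s$ leaves, the saving in rounds over random relabelling grows like $\frac23\ln s$. The separator assumption cannot be dropped: with identical degrees and weights, an expander wiring can need arbitrarily many times more rounds than a ring wiring. The bounds match asymptotically in the number of rounds, and the construction is existential.

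## 1 Introduction

Decentralized stochastic gradient descent replaces a parameter server with averaging between neighbors [2]. Its guarantees depend on how much a window of communication rounds reduces the disagreement between workers [4]. One can improve this by activating important links more often [3], or by designing a sequence of topologies from scratch [5, 6].

He, Wang and Choromanska [1] start from a given *imbalanced* topology and observe that its low-degree workers lag behind. Their method, AL-DSGD, cycles through $n$ graphs, which their experiments obtain by moving the workers within the topology. Their analysis bounds each graph separately and takes the worst bound, so it does not measure what the moves gain.

Relabelling has been studied elsewhere. Zhang et al. [7] train on a randomly permuted ring. Chatterjee and Diaconis [8] and Ben-Hamou and Peres [9] accelerate Markov chains with permutations. Under sparsity and regularity assumptions, Bordenave, Qiu and Zhang [10] bound the second eigenvalue of a randomly permuted matrix by essentially $\sqrt\tau$. Closest to our work, Cohen and Maor [11] use interlacing families to choose permutations attaining $\tau^n$, up to lower-order factors, on regular graphs of high girth. Alev and Rao [12] study such walks through free probability. As far as we know, no earlier general guarantee has a rate below $\tau$.

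***What does this paper prove?*** We give a lower bound valid for every weight matrix (Theorem 1). We then match its rate on all bounded-degree families that can be cut into small pieces by deleting few links (Theorem 4). These include bounded-degree trees and planar graphs with arbitrary weights. With fixed worker types the rate is $\Gamma$, which is strictly below $\tau$ whenever the rows of $W$ have unequal norms.

***What happens on other topologies?*** On every large network, the arithmetic mean $\tau$ can be replaced by a geometric mean (Corollary 2). However, expansion can keep the rate far above $\Gamma$ (Theorem 6). An expander can thus be a much worse topology to rotate than a ring.

Section 2 fixes the notation, Section 3 gives the motivation, and Section 4 describes the schedule. Section 5 states the results, Section 6 gives examples, and Section 7 concludes. The appendices contain the remaining proofs.

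## 2 Preliminaries

### 2.1 Dynamic Communication Graphs

Let $W$ be a symmetric doubly stochastic $m\times m$ matrix, with $m\ge2$, and let $J=\mathbf1\mathbf1^\top/m$. A *schedule* of length $n$ is a product $T=W_n\cdots W_1$ of copies $W_t=S_t^\top WS_t$, where the $S_t$ are permutation matrices. Putting $P_t=S_{t+1}S_t^\top$, the best contraction factor is

$$\rho_n(W)=\min_T\|T-J\|^2=\min_{P_1,\dots,P_{n-1}}\|WP_{n-1}W\cdots P_1W-J\|^2 .$$

The norm is spectral, and $\rho_n$ is nonincreasing in $n$.

This is the $n$-round version of the centered term in Theorem 1 of [1], with zero leader weights and all links active. That theorem also includes an uncentered term. We omit it because it is at least $1$ for every stochastic matrix.

For a positive vector, $M_p(y)=(\frac1m\sum_i y_i^p)^{1/p}$, and $M_0$ is the geometric mean. Inequalities between vectors or matrices are entrywise.

### 2.2 Decentralized SGD

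To connect contraction with training, take scalar losses $F_i(x)=\frac12(x-z_i)^2$ with $\frac1m\sum_i(z_i-\bar z)^2\le\zeta^2$. Gradients carry independent centered noise of variance $\sigma^2$, with $\sigma^2+\zeta^2>0$. Run the whole schedule after each gradient step:

$$x_{k+1}=T(x_k-\eta g_k),\qquad 0<\eta\le1 .$$

The worst steady-state disagreement is $\Xi(T)=\sup_z\lim_k\frac1m\mathbb E\|(I-J)x_k\|^2$.

## 3 Motivations

### 3.1 Random Relabelling: Overview

Put $Q=W\circ W$ and $q=Q\mathbf1$, so that $\tau=M_1(q)$. A uniform relabelling satisfies $\mathbb EW_t^2=J+\bar\tau(I-J)$, where $\bar\tau=(m\tau-1)/(m-1)$. Independent relabellings therefore give

$$\mathbb E\|T-J\|^2\ \ge\ \frac{\mathbb E\|T-J\|_F^2}{m-1}=\bar\tau^{\,n}.$$

### 3.2 Lower Degree - Higher Variance Phenomenon

If the workers hold independent errors with variance vector $y$, one round changes that vector to $Qy$. For $W=I-\alpha L$, with $L$ the graph Laplacian, a worker of degree $d_i$ has $q_i=(1-\alpha d_i)^2+\alpha^2d_i$. This decreases with $d_i$ when $\alpha\le1/(d_{\max}+1)$.

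We therefore know in advance which workers will be noisy. A schedule can send them to positions whose values are diluted quickly, while random relabelling ignores this information.

## 4 Proposed Method

> **Algorithm 1: Sorted rotation**
>
> **Input:** $W$, a positive vector $y$, a block length $\ell$, and a number of blocks $r$.
>
> 1. Let $P$ put the entries of $Qy$ in the same order as those of $y$.
> 2. Form the block $WPR_{\ell-1}W\cdots PR_1W$. Each $R_t$ shuffles positions of nearly equal variance.
> 3. Join $r$ copies of the block with the permutations of Lemma 8.

***The Variance Profile:*** We seek $y$ with $PQy\le\lambda y$ up to a negligible error, so that variances shrink by $\lambda$ per round. Permutations preserve power means, so each exponent $p$ imposes a constraint on $\lambda$. The main work is to show that these are the only constraints. We use different profiles, at different scales, on different pieces of the network. The last choice of scales uses a catalysis theorem of Aubrun and Nechita [15].

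***The Shuffling Step:*** Averaging creates correlations, which the map $y\mapsto Qy$ ignores. The shuffles $R_t$ make their total effect negligible.

***The Joining Step:*** The first two steps control the Frobenius norm. The interlacing method of [13, 14], used as in [11], converts this into control of the spectral norm.

## 5 Theoretical analysis

### 5.1 Squared weight matrix

Define

$$v_n=\min_{P_1,\dots,P_{n-1}}M_1(QP_{n-1}Q\cdots P_1Q\mathbf1),\qquad
\Gamma_C(W)=\max_{0\le p\le1}\ \inf_{y\in[1,C]^m}\frac{M_p(Qy)}{M_p(y)} .$$

For $C=\infty$ we allow all positive $y$, call the infimum $\gamma_p$, and write $\Gamma=\Gamma_\infty$. The maximum exists by upper semicontinuity. The term $\gamma_0$ is the capacity associated with matrix scaling [17]. The related problem of minimizing the Perron root of $PQ$ is studied in [16].

**Theorem 1.** *Let $W$ be any symmetric doubly stochastic matrix.*

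*(a) For every schedule $T$ of length $n$ and every $C\in[1,\infty]$,*

$$\|T-J\|^2\ \ge\ \frac{\|T-J\|_F^2}m\ \ge\ v_n-\frac1m\ \ge\ \Gamma_C^{\,n}-\frac nC-\frac1m .$$

*(b) For all integers $r,\ell\ge1$, we have $\rho_{r\ell}\le3r\,(v_\ell+5\ell/\sqrt m)^{r-1}$.*

The theorem reduces our question to a rearrangement problem for $Q$. It already gives a gain at $\ell=2$.

**Corollary 2.** *Let $m$ be even, and let $q_+$ and $q_-$ be the means of the larger and smaller halves of $q$. Then $\rho_{2r}\le3r\,(q_+q_-+10/\sqrt m)^{r-1}$.*

Indeed, $v_2=\min_Pq^\top Pq/m$, and a uniform permutation exchanging the two halves gives the expected value $q_+q_-$. For large $m$ the rate is thus at most about $\sqrt{q_+q_-}$, whereas $\tau=(q_++q_-)/2$.

Also, $\Gamma<\tau$ whenever $q$ is not constant. Taking $y=\mathbf1$ gives $\gamma_p\le M_p(q)<\tau$ for $p<1$, and $\gamma_1=\min_iq_i<\tau$.

### 5.2 Convergence guarantee

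**Assumption 3.** The family $\mathcal W$ of symmetric doubly stochastic matrices satisfies:

1. *Bounded degree:* every row has at most $d$ nonzero entries.
2. *Separability:* for every $\varepsilon>0$, each sufficiently large member can be cut into pieces of at most $\varepsilon m$ workers by deleting at most $\varepsilon m$ links.

Examples are rings, tori of fixed dimension, disjoint copies of a fixed graph, and bounded-degree planar graphs [18].

**Theorem 4.** *Under Assumption 3, for every $1\le C<\infty$ and $\varepsilon>0$ there are $A,m_0$ such that*

$$\rho_n(W)\le A\,(\Gamma_C(W)+\varepsilon)^n$$

*for all $n$ and all $W\in\mathcal W$ with $m\ge m_0$. Consequently, along any sequence in $\mathcal W$ with $m\to\infty$,*

$$\lim_{n\to\infty}\ \limsup_{m\to\infty}\ \rho_n(W)^{1/n}=\lim_{C\to\infty}\ \limsup_{m\to\infty}\ \Gamma_C(W).$$

The truncation prevents a vanishing fraction of workers from determining the formula. It can be removed for networks with repeated structure.

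Say that $\mathcal W$ has *fixed types* if its workers fall into finitely many types with the following two properties. The proportion of each type is the same throughout the family. For each type $b$, the sum $\sum_{j\text{ of type }b}W_{ij}^2$ depends only on $b$ and the type of $i$, and is also the same throughout the family.

**Corollary 5.** *Suppose $\mathcal W$ satisfies Assumption 3, has fixed types, and contains no identity matrix. Then $\Gamma\in(0,1)$ is common to all members and can be computed with $y$ constant on types. As $\delta\to0$ with $m\ge1/\delta$, the shortest schedule with $\|T-J\|^2\le\delta$ has length*

$$(1+o(1))\,\frac{\ln(1/\delta)}{\ln(1/\Gamma)} .$$

*The same holds for the requirement $\Xi(T)\le\delta\eta^2(\sigma^2+\zeta^2)$.*

All separable wirings of the same types are therefore equally good. By Theorem 1 and the type reduction in Appendix C, no other wiring has a better rate. Some have a much worse one.

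**Theorem 6.** *Let $D=20000$. For every integer $c\ge2$ there are two connected bounded-degree families with the same fixed types, degrees and link weights, both with $\Gamma=c^{-2/3}/(3D)$, such that:*

1. *the ring wiring satisfies Assumption 3, and so has optimal rate $\Gamma$;*
2. *the expander wiring has $\|W-J\|\le1/60$, but $\rho_n\ge(12D)^{-n}-1/m$ for all $n$.*

In the regime of Corollary 5, the expander needs at least $(1-o(1))\ln(3Dc^{2/3})/\ln(12D)$ times as many rounds as the ring. This ratio is unbounded in $c$.

## 6 Examples

**Lemma 7.** *Suppose $y$ equals $t>1$ on a fraction $1/(s+1)$ of the workers, where $s\ge1$, and equals $1$ elsewhere. If $y\circ Qy=\kappa\mathbf1$, then $\Gamma=\kappa\,t^{-2/(s+1)}$.*

*Proof.* The matrix $H=\operatorname{diag}(y)Q\operatorname{diag}(y)/\kappa$ is doubly stochastic, and $Qx=\kappa y^{-1}\circ H(x/y)$. Concavity of the logarithm gives $M_0(Qx)/M_0(x)\ge\kappa/M_0(y)^2$, with equality at $x=y$. So $\gamma_0$ has the stated value.

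Let $Z=\ln(y_i/M_0(y))$ for a uniform index $i$. For $p>0$,

$$\frac{M_p(Qy)}{M_p(y)}=\gamma_0\left(\frac{\mathbb Ee^{-pZ}}{\mathbb Ee^{pZ}}\right)^{1/p}.$$

For some $a>0$, $Z$ equals $sa$ with probability $1/(s+1)$ and $-a$ otherwise. Since $\sinh(spa)\ge s\sinh(pa)$, the fraction is at most $1$. Hence $\gamma_p\le\gamma_0$. ∎

**Stars:** Take disjoint stars with $s\ge2$ leaves and $W=I-L/(s+1)$. Put $y=t$ on the hubs and $y=1$ on the leaves. Then $(s+1)^2Qy$ equals $t+s$ on hubs and $t+s^2$ on leaves. Lemma 7 applies when $t$ is the positive root of $t(t+s)=t+s^2$, and gives

$$\Gamma=\frac{t+s^2}{(s+1)^2}\,t^{-2/(s+1)},\qquad\text{whereas}\qquad\tau=\frac{s^3+2s+1}{(s+1)^3}.$$

| Leaves $s$ | Random rate $\tau$ | Optimal rate $\Gamma$ | Saving in rounds, $\ln\Gamma/\ln\tau$ |
|---|---|---|---|
| 2 | 0.481 | 0.459 | 1.07 |
| 7 | 0.699 | 0.572 | 1.56 |
| 99 | 0.970 | 0.908 | 3.21 |

As $s\to\infty$, we have $\ln(1/\tau)\sim3/s$ and $\ln(1/\Gamma)\sim2(\ln s)/s$. The saving is asymptotic to $\frac23\ln s$.

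**Other exponents:** The formula for $\Gamma$ cannot be reduced to the capacity. Appendix D gives a network whose maximizing $p$ lies strictly between $0$ and $1$.

## 7 Conclusions

We determined the best averaging rate obtainable by rotating workers through a large, bounded-degree, separable topology. Imbalance allows designed schedules to beat random ones, and expansion can take much of that gain away.

The results concern the dynamic graphs of AL-DSGD without its leader terms, and the training consequence uses several rounds per gradient step. Our constants $A,m_0$ are not explicit. We do not determine the optimum for a fixed small $n$, or a closed formula for expanders.

## A Proof for Theorem 1

We use throughout that the row and column sums of $Q$ lie in $(0,1]$.

**Part (a).** Nonnegative matrices satisfy $(XY)\circ(XY)\ge(X\circ X)(Y\circ Y)$, so $\|T\|_F^2\ge mv_n$. Since $\|T-J\|_F^2=\|T\|_F^2-1$, only the last inequality remains.

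Take permutations attaining $v_n$, put $P_0=I$ and $y_0=z_0=\mathbf1$, and define

$$y_{t+1}=QP_ty_t,\qquad z_{t+1}=\max(QP_tz_t,\ C^{-1}\mathbf1).$$

By induction, $z_t$ is positive, has entries in $[1/C,1]$, and satisfies $z_t\le y_t+(t/C)\mathbf1$. For the maximizing $p$, scale invariance gives $M_p(z_{t+1})\ge\Gamma_CM_p(z_t)$. Hence

$$v_n+n/C\ge M_1(z_n)\ge M_p(z_n)\ge\Gamma_C^{\,n}.$$

**Part (b).** Take permutations attaining $v_\ell$, and define $y_t\in[0,1]^m$ as above. We build $T_1=W$ and $T_{t+1}=WP_tR_tT_t$. Let $u_t$ be the diagonal of the doubly stochastic matrix $\Sigma_t=T_tT_t^\top$. Then $u_1=y_1$.

Divide $[0,1]$ into $h=\lceil\sqrt m\rceil$ equal intervals. Group the positions into classes according to the interval containing their entry of $y_t$. Let $R$ permute each class uniformly and independently, so that $\|Ry_t-y_t\|_1\le m/h$.

With $R_t=R$, separating diagonal and off-diagonal terms gives

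$$u_{t+1}=QP_tRu_t+\xi,\qquad\xi\ge0,\qquad\|\xi\|_1=\sum_{j\ne k}(P_t^\top W^2P_t)_{jk}\,(R\Sigma_tR^\top)_{jk}.$$

Let $c_j$ be the size of the class of $j$. Given the preimage of $k$, the preimage of $j$ is uniform on at least $c_j/2$ positions. The columns of $\Sigma_t$ sum to one, so $\mathbb E(R\Sigma_tR^\top)_{jk}\le2/c_j$. Therefore $\mathbb E\|\xi\|_1\le\sum_j2/c_j\le2h$.

Choose $R_t$ with $\|\xi\|_1\le2h$. Then

$$\|u_{t+1}-y_{t+1}\|_1\le\|u_t-y_t\|_1+m/h+2h\le\|u_t-y_t\|_1+5\sqrt m .$$

It follows that

$$\frac{\|T_\ell-J\|_F^2}{m-1}\le\frac{\|T_\ell\|_F^2}m\le v_\ell+\frac{5\ell}{\sqrt m}.$$

Applying the next lemma to $T_\ell$ finishes the proof. ∎

**Lemma 8.** *Let $T$ be doubly stochastic and $\theta=\|T-J\|_F^2/(m-1)$. For each $r\ge1$ there are permutation matrices with $\|TP_{r-1}T\cdots P_1T-J\|^2\le3r\theta^{r-1}$.*

### A.1 Proof for Lemma 8

This is the argument of Cohen and Maor [11], and we claim no novelty for it. We include it because our blocks are weighted and nonsymmetric.

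Work on $V=\mathbf1^\perp$, of dimension $N=m-1$, and let $\chi$ denote the characteristic polynomial on $V$. A *random swap* equals a fixed transposition with some probability, and the identity otherwise. We use four facts.

- **(F1)** A uniform permutation is a product of independent random swaps. For any product $P$ of independent random swaps and symmetric $X,Y$, the polynomial $\mathbb E\det(tI-X-PYP^\top)$ is real-rooted [13, Lemma 3.5, Theorem 3.3].
- **(F2)** Suppose monic polynomials of equal degree, indexed by $\{0,1\}^k$, have a real-rooted average under every product distribution. Then for each such distribution, some member has largest root at most that of the average [13, Theorem 2.1].
- **(F3)** For symmetric $X,Y$ on $V$, $\mathbb E\det(X+PYP^\top)$ is the same for a uniform permutation as for a Haar orthogonal matrix [13, Theorem 4.2].
- **(F4)** For positive semidefinite $Y,Z$ and Haar orthogonal $O$, put $\chi(Y)\boxtimes\chi(Z)=\mathbb E\chi(ZOYO^\top)$. This operation is bilinear, commutative and associative, and it preserves having only nonnegative roots. For $f$ with nonnegative roots $a_i$, not all zero, and $w>0$, let $x_f(w)>\max_ia_i$ solve $\frac1N\sum_i\frac{a_i}{x-a_i}=w$. Then $S_f(w)=\frac w{w+1}x_f(w)$ satisfies $S_{f\boxtimes g}\le S_fS_g$ [14, Theorems 1.5, 1.6, 1.9].

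Let $P$ be a product of independent random swaps, let $Y$ be positive semidefinite, and let $Z$ be positive definite. By (F1), the homogeneous polynomial $(X,s)\mapsto\mathbb E\det(X-sPYP^\top)$ is hyperbolic in direction $(I,0)$. Its hyperbolicity cone contains $(Z^{-1},0)$. A polynomial is hyperbolic in every direction of its cone [19].

Consequently $\mathbb E\chi(ZPYP^\top)=\det Z\cdot\mathbb E\det(xZ^{-1}-PYP^\top)$ is real-rooted. Its coefficients alternate in sign, so its roots are nonnegative. For uniform $P$ it equals $\chi(Y)\boxtimes\chi(Z)$, by (F3). Both conclusions extend to singular $Z$ by continuity.

Now put $Z=T^\top T$, $f=\chi(Z)$, $Y_1=TT^\top$ and $Y_{k+1}=TP_kY_kP_k^\top T^\top$. Then $\chi(Y_{k+1})=\chi(ZP_kY_kP_k^\top)$. By the previous paragraph and (F4), fact (F2) applies to the polynomials $\chi(Y_{k+1})\boxtimes f^{\boxtimes(r-k-1)}$, indexed by the swap outcomes. We can therefore choose $P_k$ so that the largest root is at most that of $\chi(Y_k)\boxtimes f^{\boxtimes(r-k)}$. By induction, $\|Y_r\|$ on $V$ is at most the largest root of $f^{\boxtimes r}$.

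The cases $r=1$ and $\theta=0$ are trivial. Otherwise take $w=\frac1N\sum_ia_i/(r-a_i)$. Then $x_f(w)=r$, and $w\le\theta/(r-1)$ because $a_i\le1$. By (F4),

$$\|Y_r\|\le\frac{w+1}w\left(\frac{wr}{w+1}\right)^r\le r\left(\frac{r\theta}{r-1}\right)^{r-1}\le3r\theta^{r-1}.\qquad∎$$

## B Proof for Theorem 4

The limit formula follows from the first assertion and Theorem 1(a). Suppose the first assertion fails for some $C,\varepsilon$. Then for each $j\ge1$ there are $W^{(j)}\in\mathcal W$ of size at least $j$, and $n_j$, with

$$\rho_{n_j}(W^{(j)})>j\,(\Gamma_C(W^{(j)})+\varepsilon)^{n_j}.\tag{1}$$

Take all limits along a fixed free ultrafilter on the indices $j$, so that every sequence in a compact space converges. We suppress $j$. Put $g=\lim\Gamma_C(W)$ and $\lambda=g+\varepsilon/4$. Since $\rho_n\le1$, we have $g+\varepsilon\le1$.

A *profile* is a sequence of vectors $y$, one per network, with entries in a fixed compact subset of $(0,\infty)$. Since $q_i\ge1/d$, $Qy$ is then also a profile. Let $\mu$ and $\nu$ be the limiting empirical laws of the entries of $\ln(Qy/\lambda)$ and $\ln y$. We call such a pair $(\mu,\nu)$ *realizable*.

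For a compactly supported law, let $K_p(\mu)=\frac1p\ln\int e^{px}d\mu$. This extends continuously to $p\in[-\infty,\infty]$. At $-\infty$, $0$ and $\infty$ it gives the minimum of the support, the mean and the maximum. Call a pair *good at $p$* if $K_p(\mu)<K_p(\nu)$. For finite $p$, this means $\lim M_p(Qy)/M_p(y)<\lambda$.

**(1) Each exponent has a good realizable pair.** For $p\in[0,1]$, take the minimizers in the definition of $\Gamma_C$.

For $-\infty<p<0$, put $p'=p/(p-1)\in(0,1)$. Let $y$ be the profile for $p'$, and let $x=(Qy)^{p'-1}$ entrywise. The reverse Hölder inequality and the symmetry of $Q$ give

$$M_p(Qx)M_{p'}(y)\le\tfrac1m x^\top Qy=M_p(x)M_{p'}(Qy).$$

So $x$ gives a pair that is good at $p$.

For the remaining exponents, fix $g'\in(g,\lambda)$ and let $U=\{i:q_i\le g'\}$. The profile for $p=1$ satisfies $\sum_iq_iy_i\le\Gamma_C\sum_iy_i$. Hence

$$\lim|U|/m\ge(1-g/g')/C>0 .$$

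In particular, the profile $\mathbf1$ gives a pair that is good at $-\infty$.

Greedily choose $S\subseteq U$ with $|S|\ge|U|/d^2$ such that the corresponding columns of $Q$ have disjoint supports. For $p\ge1$, each of these columns has $\ell_p$ norm at most $g'$. Thus $M_p(Q\mathbf1_S)\le g'M_p(\mathbf1_S)$. For $y=\mathbf1_S+\kappa\mathbf1$, the triangle inequality gives

$$M_p(Qy)/M_p(y)\le g'+\kappa m/|S|.$$

For small $\kappa>0$, the limit of the right side is below $\lambda$ and does not depend on $p$. This pair is therefore good on all of $[1,\infty]$.

**(2) Realizable pairs can be shifted and mixed.** Let the profiles $y^1,\dots,y^h$ realize the pairs $(\mu_a,\nu_a)$. Let $(a,s)$ be random, with $a\in\{1,\dots,h\}$ and $s$ a bounded real variable. We claim that

$$\big(\mathbb E[\mu_a*\delta_s],\ \mathbb E[\nu_a*\delta_s]\big)$$

is realizable, where $\delta_s$ is the point mass at $s$.

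By separability, delete $o(m)$ links to leave pieces of size $o(m)$. Draw $(a,s)$ independently for each piece, and set $y=e^sy^a$ on that piece. Then $(Qy)_i=e^s(Qy^a)_i$ at every worker not incident to a deleted link, and so at all but $o(m)$ workers.

Up to an error $o(1)$, the empirical average of a bounded test function is now a sum of independent contributions from the pieces. Its variance is $O(\sum(|\text{piece}|/m)^2)=o(1)$. The unit ball of bounded Lipschitz functions on a compact interval is totally bounded in the supremum norm. Hence some outcome puts both empirical laws within $o(1)$ of their expectations in the bounded Lipschitz metric. This proves the claim.

**(3) One realizable pair is good at every exponent.** Goodness is an open condition in $p$. By compactness, there are

$$-\infty=p_0<p_1<\dots<p_h=\infty,\qquad h\ge2,$$

a number $\omega>0$, and realizable pairs $(\mu_a,\nu_a)$ good on $[p_{a-1}-\omega,\,p_a+\omega]$. Let $[-b,b]$ contain all their supports. Define

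$$\Delta_a(p)=\frac1p\int e^{px}\,d(\nu_a-\mu_a),\qquad\phi_a(p)=\sum_{i=1}^{a-1}(p-p_i),$$

extending $\Delta_a$ continuously at $0$. Pair $a$ is good at a finite $p$ exactly when $\Delta_a(p)>0$. On $[p_{a-1},p_a]$, the function $\phi_a$ is the largest of $\phi_1,\dots,\phi_h$.

For a large number $\Lambda$, shift pair $a$ by $\Lambda(a-1)$ and give it weight proportional to $e^{\Lambda\phi_a(0)}$. The mixture is realizable by step (2). It is good at a finite $p$ exactly when

$$\sum_{k=1}^he^{\Lambda\phi_k(p)}\Delta_k(p)>0.\tag{2}$$

Since pair $h$ is good at $\infty$, there is $R\ge1$ such that, for $p\ge R$ and $k<h$,

$$p\Delta_h(p)\ge\tfrac12e^{-bp},\qquad|p\Delta_k(p)|\le e^{bp},\qquad\phi_h(p)-\phi_k(p)\ge p/2 .$$

Thus inequality (2) holds for all $p\ge R$ once $\Lambda$ is large. After enlarging $R$, the same argument with pair $1$ covers $p\le-R$.

Now let $p\in[-R,R]\cap[p_{a-1},p_a]$. On this compact set, $\Delta_a$ has a positive lower bound and every $|\Delta_k|$ is bounded. If $\Delta_k(p)\le0$, then $p$ is at distance more than $\omega$ from $[p_{k-1},p_k]$, so $\phi_a(p)-\phi_k(p)\ge\omega$. Hence inequality (2) holds uniformly here for large $\Lambda$.

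Finally, when $\Lambda>2b$, the minima of the two mixtures come from pair $1$ and their maxima from pair $h$. So the mixture is also good at $\pm\infty$.

**(4) Sorting contracts a profile.** Aubrun and Nechita [15, Proposition 2.5] prove the following. If compactly supported laws satisfy $K_p(\mu)<K_p(\nu)$ for all $p\in[-\infty,\infty]$, then $\nu^{*k}$ stochastically dominates $\mu^{*k}$ for some $k$.

Apply this to the pair from step (3). As in their Lemma 3.9, put $\pi=\frac1k\sum_{i=0}^{k-1}\mu^{*i}*\nu^{*(k-1-i)}$. Then

$$\nu*\pi-\mu*\pi=(\nu^{*k}-\mu^{*k})/k,$$

so $\nu*\pi$ dominates $\mu*\pi$. By step (2), some profile $y$ realizes $(\mu*\pi,\nu*\pi)$.

On a compact interval, weak convergence implies $L^1$ convergence of quantile functions. Therefore the permutation $P$ that orders $Qy$ like $y$ satisfies

$$PQy\le\lambda y+\xi,\qquad\xi\ge0,\qquad\lim M_1(\xi)=0 .$$

Iterate this inequality, using that $PQ$ is nonnegative and does not increase $\ell_1$ norms. If $B$ bounds $\max y/\min y$, we obtain, for every fixed $\ell$,

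$$\lim v_\ell\le\lim M_1((PQ)^\ell\mathbf1)\le B\lambda^\ell .$$

**(5) Conclusion.** Put $\beta=g+\varepsilon/2<1$, and choose $\ell$ with $2B\lambda^\ell<\beta^\ell$. For infinitely many $j$, both $2(v_\ell+5\ell/\sqrt m)\le\beta^\ell$ and $\beta\le\Gamma_C(W)+\varepsilon$ hold.

For these $j$ and $n\ge\ell$, apply Theorem 1(b) with $r=\lfloor n/\ell\rfloor$. Since $r\le2^{r-1}$,

$$\rho_n\le3\beta^{\ell(r-1)}\le3\beta^{-2\ell}\beta^n .$$

The final bound is trivial for $n<\ell$. This contradicts inequality (1) once $j>3\beta^{-2\ell}$. ∎

## C Proof for Corollary 5

**(1) Reduction to types.** Write the block of $Q$ between types $a$ and $b$ as $\hat Q_{ab}H_{ab}$, where $H_{ab}$ has row sums one. Zero blocks can be ignored. By symmetry, $H_{ab}$ has constant column sums, so it preserves means.

Let $y_b$ be the restriction of $y$ to type $b$. For $p\in[0,1]$, Jensen's inequality gives $M_p(H_{ab}y_b)\ge M_p(y_b)$. Since $M_p$ is superadditive,

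$$M_p((Qy)_a)\ge\sum_b\hat Q_{ab}M_p(y_b).$$

Replacing each $y_b$ by the constant $M_p(y_b)$ therefore preserves $M_p(y)$ and does not increase $M_p(Qy)$. So $\Gamma_C$ depends only on $\hat Q$ and the type proportions. This step does not use separability.

For each $p$, choose $y$ with ratio below $\Gamma+\varepsilon$. It also works in a neighborhood of $p$, so finitely many choices cover $[0,1]$. Hence $\Gamma_C\downarrow\Gamma$ as $C\to\infty$. Also $1/d\le\Gamma\le\tau<1$.

**(2) Number of rounds.** If $\rho_n\le\delta$, Theorem 1(a) gives $\Gamma^n\le\delta+1/m\le2\delta$. Conversely, for each $\varepsilon>0$ and large $m$, Theorem 4 gives $\rho_n\le A(\Gamma+2\varepsilon)^n$. Taking logarithms proves the first claim.

**(3) Disagreement.** Put $E=T-J$ and $\rho=\|E\|^2$. The limiting mean of $(I-J)x_k$ is $\eta(I-(1-\eta)E)^{-1}Ez$. Its limiting total variance is

$$\eta^2\sigma^2\sum_{k\ge1}(1-\eta)^{2k-2}\|E^k\|_F^2 .$$

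The singular values of $I-(1-\eta)E$ lie in $[1-\sqrt\rho,\,2]$. Together with Theorem 1(a), this gives

$$\frac{\Gamma^n-1/m}4\le\frac{\Xi(T)}{\eta^2(\sigma^2+\zeta^2)}\le\frac\rho{(1-\sqrt\rho)^2},$$

where the upper bound assumes $\rho<1$. The argument of step (2) now applies. ∎

## D Proof for Theorem 6

**(1) Construction.** Take $h$ groups of $k$ workers and positive integers $c_1,\dots,c_h$. Let $H_{ab}=H_{ba}$ be the normalized adjacency matrix of a simple $Dc_ac_b$-regular graph on $k$ vertices. The block matrix $W=\frac1h(H_{ab})$ is symmetric and doubly stochastic.

Let $u$ equal $1/c_a$ on group $a$. Then

$$hD\,Q=\frac{uu^\top}m+E,\qquad\|E\|\le\max_{a,b}\|H_{ab}-J_k\|,\tag{3}$$

where $J_k$ is the $k\times k$ averaging matrix. Moreover, $E$ annihilates vectors that are constant on groups. The groups are fixed types.

Take $h=3$ and $(c_1,c_2,c_3)=(1,1,c)$. The vector $y=1/u$ satisfies $y\circ Qy=\mathbf1/(3D)$. Lemma 7 gives $\Gamma=c^{-2/3}/(3D)$, whichever regular graphs are used.

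**(2) Ring wiring.** Let $H_{ab}$ join each point of a $k$-cycle to its $Dc_ac_b$ nearest points. For large $k$ the network is connected. Cutting the cycle at one point, in all three groups, deletes a bounded number of links. So Assumption 3 holds.

**(3) Expander wiring.** For a fixed even degree $d'\ge4$, a random $d'$-regular graph has all nontrivial adjacency eigenvalues at most $2\sqrt{d'-1}+o(1)$ in absolute value, with high probability [20]. Since $2/\sqrt D<1/60$, for large $k$ we can arrange $\|H_{ab}-J_k\|\le1/60$. Then both $\|W-J\|$ and $\|E\|$ are at most $1/60$.

Use the inner product $\langle x,y\rangle=x^\top y/m$ and its norm, so that $\|u\|\le1$. Two thirds of the entries of $u$ equal $1$. Hence $\langle u,Pu\rangle\ge1/3$ for every permutation $P$.

For arbitrary permutations, let $y_1=Q\mathbf1$ and $y_{t+1}=QP_ty_t$. We claim that

$$(3D)^ty_t=a_t(u+\xi_t),\qquad\|\xi_t\|\le\tfrac1{12},\qquad a_t\ge\tfrac23\,4^{1-t}.$$

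For $t=1$, take $a_1=M_1(u)$ and $\xi_1=0$. For the induction step, equation (3) gives

$$3D\,QP_t(u+\xi_t)=\langle u,P_t(u+\xi_t)\rangle\,u+EP_t(u+\xi_t).$$

The coefficient of $u$ is at least $\frac13-\frac1{12}=\frac14$. The last term has norm at most $\frac1{60}\cdot\frac{13}{12}<\frac14\cdot\frac1{12}$. This proves the claim.

Since $M_1(u+\xi_n)\ge7/12$, we obtain $v_n\ge(12D)^{-n}$. Theorem 1(a) completes the proof. ∎

**An interior maximizer.** In the construction of step (1), Appendix C lets us take $y$ constant on groups. Equation (3) and the reverse Hölder inequality, which is sharp, then give

$$hD\,\gamma_p=M_p(u)\,M_{p/(p-1)}(u),$$

where the second factor is $\min_iu_i$ at $p=1$.

Take $h=9$ and $(c_a)=(1,1,1,c,c,c,c,c,5c)$, and let $c\to\infty$. The right side is $\Theta(c^{-4/3})$ at $p=0$. It is asymptotic to $1/(10c)$ at $p=\frac12$, and to $1/(15c)$ at $p=1$. For large $c$, neither endpoint attains $\Gamma$.
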